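# An Approximation Scheme for Robust Stability and Resiliency of Lossless Power Grids with Bounded Disturbance Energy and Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu and Turitsyn gave sufficient conditions, based on a linear matrix inequality (LMI), for a lossless grid to be stable under uncertain injections and to survive line trips. We replace these conditions by a test that is exact up to a prescribed tolerance $\varepsilon$. The initial state and the equilibrium range over a polytope, the fault over a list, and the clearing time over an interval. The test computes, within $\varepsilon$, the largest line angle (capped at $\pi/2$) over all scenarios and all times after a chosen time $T$. Its cost is a polynomial of fixed degree in the size of the instance, multiplied by a constant. That constant depends only on $\varepsilon$, on a bound $\kappa$ for the normalized disturbance energy, and on a bound $\chi$ for the normalized inertial time constants, clearing time and $T$. No LMI has to be feasible, and the topology is arbitrary. The test is sound, and for small $\varepsilon$ and large enough $T$ it accepts every instance whose scenarios all converge without pole slipping. Without the energy bound, the approximation problem is NP-hard. Our constant is very large, so this is a complexity result and not yet a real-time tool.

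## I. Introduction

### A. Motivation

An operator knows neither the next profile of power injections nor the next fault. A useful stability certificate must therefore cover a set of scenarios, and the dimension of this set grows with the number of buses. Covering it by simulations takes exponentially many runs, and each run covers only a finite time.

Vu and Turitsyn [1] posed this task as two problems: robust stability with respect to a set of equilibria, and robust resiliency with respect to a set of faults. Their quadratic Lyapunov functions give sufficient conditions for both. When the underlying LMI is infeasible, or the initial state lies outside the certified ellipsoid, nothing can be concluded. We ask whether this conservativeness is the price of a polynomial cost in the size of the grid. For bounded disturbance energy and bounded local time scales, we show that it is not.

### B. Novelty

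The first contribution is an approximation scheme for the worst-case line angle of the nonlinear dynamics over an infinite horizon (Theorem 2). It turns the sufficient conditions of Theorems 2–4 of [1] into a two-sided test. It treats uncertain equilibria, initial states and faults together, and it returns a nearly worst scenario. For fixed $\kappa,\chi,\varepsilon$ its cost is polynomial, with a degree that does not depend on these numbers.

The second is the structural fact behind the scheme (Theorem 1). At bounded energy and time scales, each monitored angle is determined, up to a small error, by a bounded number of linear functionals of the uncertain data. This number does not depend on the size of the network, on its weights, or on how late the angle is observed.

The third is an account of the energy bound. Energy-function certificates confined to angles below $\pi/2$ already force bounded $\kappa$. So do the certificates of [1], when the local parameters and the initial kinetic energy are bounded (Proposition 1). If $\kappa$ is unrestricted, approximating the worst-case angle is NP-hard even on a star (Theorem 3).

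### C. Relevant Work

The closest successor of [1] is the inverse stability certificate [4]. It removes the LMI by bounding the energy function between two quadratic forms. The exact energy threshold on the boundary of the region $|\delta_e|\le\pi/2$ can be found by convex programming [5], [6]. Other certificates use Lur'e–Postnikov functions [3], small-gain estimates [7], or the maximum frequency deviation in networks without inertia [8]. All of these are sufficient conditions only.

Reachability methods [9], [10] give outer approximations of the trajectories. Sum-of-squares hierarchies [11] converge as their degree grows. Simulation with discrepancy functions [12] is complete on a finite horizon, up to a tolerance, but it covers the uncertainty set by small balls. We know of no earlier method for the problems of [1] that combines arbitrary accuracy with a cost polynomial in the number of buses.

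Several of our tools are borrowed. The recursion in Lemma 2 has the form of the generalized Lyapunov equations of bilinear model reduction [13]. Exhaustive search over a few dominant directions is familiar from [14]. The analysis of implicit Euler steps follows the usual one for gradient flows [15]. Energies with a cross term appear in [16], and a comparison of swing dynamics with first-order dynamics, for small inertia, appears in [17]. What we add is the trace inequality of Lemma 1 and the estimate of Lemma 3, which is uniform in time and in the network.

Section II gives the model and Section III states the problems. Section IV constructs the certificate, and Section V compares it with earlier ones on two examples. The proofs are in the Appendix.

## II. Network Model

We use the structure-preserving model [2]. The grid is a connected graph with $n\ge2$ buses, line set $\mathcal E$ and incidence matrix $E$. Line $e$ has strength $a_e>0$. Put $S=\operatorname{diag}(a_e)$, $L=E^TSE$ and $x_e=(Ex)_e$. Every bus has damping $d_k>0$. The inertia $m_k$ is positive at generators and zero at loads. With $M=\operatorname{diag}(m_k)$ and $D=\operatorname{diag}(d_k)$,

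$$M\ddot\delta+D\dot\delta+E^TS\sin(E\delta)=E^TS\sin(E\delta^*).\tag{1}$$

The right side is the injection vector whose equilibrium is $\delta^*$. As in [1], we fix $\gamma<\pi/2$ and put

$$\Delta(\gamma)=\{\delta^*:\ |\delta^*_e|\le\gamma\ \ \forall e\},\qquad \mathcal P=\{\delta:\ |\delta_e|\le\pi/2\ \ \forall e\}.$$

Angles are real numbers, taken modulo a common shift. A trajectory *converges* if $E\delta\to E\delta^*$ and $\dot\delta\to0$. A net pole slip therefore counts as a failure.

**Energy norm.** Let $\mathcal H$ be $\mathbb R^n$ modulo constants, with $\langle x,x'\rangle=x^TLx'$ and norm $\|\cdot\|$. We write $|x|_D^2=x^TDx$, and similarly for $M$ and $D^{-1}$. Let $b_e\in\mathcal H$ be defined by $\langle b_e,x\rangle=x_e$. Then $R_e=\|b_e\|^2$ is the effective resistance across $e$. Writing $bb^*$ for the operator $x\mapsto\langle b,x\rangle b$, we have

$$\sum_e a_eb_eb_e^*=I,\qquad \Big\|\sum_e a_ec_eb_e\Big\|^2\le\sum_e a_ec_e^2.\tag{2}$$

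**Units.** Let $R=\max_eR_e$. Let $\Lambda$ be the largest of the rates $d_k^{-1}\sum_{e\ni k}a_e$ over all buses and $d_k/m_k$ over generators. Let $\lambda\in(0,2]$ be the smallest positive eigenvalue of $(\Lambda D)^{-1}L$.

Rescaling power and time makes $R=\Lambda=1$. We use these units in Sections IV-A to IV-D and in their proofs. Then $d_k\le m_k$ at generators, and

$$|x_e|\le\|x\|,\qquad L\preceq2D,\qquad \lambda L\preceq LD^{-1}L\preceq2L.\tag{3}$$

## III. Robust Stability and Resiliency Problems

### A. Scenarios and the Earlier Certificates

Let $\mathcal U$ be a nonempty polytope of triples $u=(\delta_0,\omega_0,\delta^*)$ with $\delta^*\in\Delta(\gamma)$. Here $\omega_0$ lists the generator frequencies. The polytope is given by linear inequalities, possibly with auxiliary variables. Let $\mathcal F$ be a nonempty list of subsets of $\mathcal E$, and let $\bar\tau\ge0$.

A *scenario* is a triple $(u,F,\tau)\in\mathcal U\times\mathcal F\times[0,\bar\tau]$. The grid starts at $(\delta_0,\omega_0)$. The lines in $F$ are removed from the left side of (1) until the clearing time $\tau$, and then they are reclosed. The instance is *robustly stable* if every scenario converges. The two problems of [1] are special cases:

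- **(P1)** The initial state is fixed, $\delta^*$ ranges over $\Delta(\gamma)$, and there is no fault.
- **(P2)** The grid starts at rest at a known $\delta^*$, and $\mathcal F$ consists of single lines.

We recall the certificates of [1]. Put $g_\gamma=(1-\sin\gamma)/(\pi/2-\gamma)\le2/\pi$. The LMI of [1] asks for a positive definite quadratic form $V$ of the state such that

$$\dot V\le|w|^2-\tfrac14(1-g_\gamma)^2|Ex|^2\quad\text{along}\quad M\ddot x+D\dot x+\tfrac{1+g_\gamma}2Lx=E^TSw.\tag{4}$$

Let $V_{\min}$ be the minimum of $V(\delta-\delta^*,\omega)$ over the parts of the faces $|\delta_e|=\pi/2$ of $\mathcal P$ where $\delta_e\dot\delta_e\ge0$. For a line ending at a load we count the whole face, so that the invariance argument of [1] covers that line too.

Theorem 2 of [1] certifies (P1) if $\delta_0\in\mathcal P$ and $V(\delta_0-\delta^*,\omega_0)<V_{\min}$ for every $\delta^*$. Theorems 3 and 4 there certify (P2) if $\bar\tau<\mu V_{\min}$. Their LMIs imply that (4) remains true when an input $v$ is added to $w$ on the tripped line and $v^2/\mu$ is added to the bound on $\dot V$.

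### B. Problem Formulation

For $T\ge0$ define the *worst-case angle*

$$\Gamma(T)=\sup_{\text{scenarios}}\ \sup_{t\ge T}\ \max_e|\delta_e(t)|.$$

The certificates of [1] work by proving $\Gamma(0)\le\pi/2$. We shall see that robust stability is equivalent to $\Gamma(T)<\pi/2$ for some $T$. This leads to the following problem.

- **(P3)** *Compute $\min\{\Gamma(T),\pi/2\}$ within a given tolerance $\varepsilon$.*

The input includes a reference angle vector $\theta$ and numbers $\kappa,\chi\ge1$ such that, for all $u\in\mathcal U$ and $F\in\mathcal F$,

$$R\big(\|\delta_0-\theta\|^2+|\omega_0|_M^2+\|\delta^*-\theta\|^2\big)\le\kappa,\qquad R\sum_{e\in F}a_e\sin^2\theta_e\le\kappa,\tag{5}$$

$$\Lambda\max\big\{\max_k m_k/d_k,\ \bar\tau,\ T\big\}\le\chi.\tag{6}$$

Both conditions are independent of units. Neither restricts $\lambda$, so the network may have arbitrarily slow collective modes.

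We put $x=\delta-\theta$ and $x^*=\delta^*-\theta$, and identify $u$ with $(x(0),\omega_0,x^*)$. Angles carry the norm $\|\cdot\|$ and generator frequencies carry $|\cdot|_M$. In our units, $\mathcal U$ then lies in the ball of radius $\sqrt\kappa$.

## IV. Stability and Resiliency Certificates from Quadratic Functions of Bounded Trace

We use quadratic functions to bound the difference between two scenarios, as seen from one line at one time. These functions have bounded trace. Hence only a few directions of $\mathcal U$ matter, and those directions can be searched exhaustively.

### A. Bounds for the Nonlinear Couplings

Fix $\Theta\in[\gamma,\pi/2)$ and put $g=\cos\Theta$. Let $s$ equal $\sin$ on $[-\Theta,\Theta]$, continued outside with slope $g$. Then $g\le s'\le1$, and $s'$ is 1-Lipschitz.

The *clipped trajectory* $\tilde\delta$ of a scenario follows the true dynamics until time $\chi$, and afterwards uses $s$ in place of $\sin$. If either trajectory keeps all angles within $\Theta$ after time $\chi$, the two coincide. Since $T\le\chi$, every scenario satisfies

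$$\min\Big\{\Theta,\ \sup_{t\ge T,\,e}|\delta_e(t)|\Big\}=\min\Big\{\Theta,\ \sup_{t\ge T,\,e}|\tilde\delta_e(t)|\Big\}.\tag{7}$$

In each phase of a scenario the dynamics read $M\ddot x+D\dot x+LG(x)=0$, where

$$G(x)=\sum_{e\notin F}a_e\phi(\theta_e+x_e)b_e-\sum_ea_e\phi(\theta_e+x_e^*)b_e.$$

Here $\phi$ is $\sin$ or $s$, and $F$ is replaced by $\emptyset$ after clearing.

Call $N(x)=\sum_ea_en_e(x_e)b_e$ a *remainder* if $n_e(0)=0$ and $|n_e'(y)|\le\min\{2,|y|\}$. By (2), a remainder is 2-Lipschitz on $\mathcal H$. Expanding $\phi$ to first order at $\theta_e$ gives

$$G(x)=Ax+N(x)-A'x^*-N'(x^*)+c,\tag{8}$$

where $N,N'$ are remainders, $\|A\|,\|A'\|\le1$ and $\|c\|\le\sqrt\kappa$.

For a positive semidefinite operator $Z$, write $\|x\|_Z^2=\langle x,Zx\rangle$. For such an operator on $\mathcal H$, define

$$\Phi(Z)=\sum_ea_e\langle b_e,Zb_e\rangle\,b_eb_e^*.$$

**Lemma 1.** *We have $\operatorname{tr}\Phi(Z)\le\operatorname{tr}Z$, and every remainder satisfies*

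$$\|N(x)-N(x')\|_Z\le\big(\|x\|+\|x'\|\big)\,\|x-x'\|_{\Phi(Z)}.$$

*Proof:* See Appendix A. ∎

### B. Quadratic Functions of Bounded Trace

A *chain of size $J\ge1$* is a computation with input $w_0=u$ and at most $J$ steps of the form

$$w_i=A_iw_{i-1}+B_iN_i(\Pi_iw_{i-1})+c_i.$$

Each $w_i$ lies in a product of at most five copies of $\mathcal H$ and the frequency space. The map $\Pi_i$ selects one copy of $\mathcal H$, and $N_i$ is a remainder. The maps $A_i,B_i$ are linear, and $\|A_i\|,\|B_i\|,\|c_i\|\le J$. The output $\Psi(u)$ is one $\mathcal H$-component of the last $w_i$.

A chain is $(3J)^J$-Lipschitz. On $\mathcal U$, all its states have norm at most $\rho=(3J)^J(1+\sqrt\kappa)$.

**Lemma 2.** *Fix a chain of size $J$ and a line $e$. Start from $b_eb_e^*$ on the output component and define backwards*

$$Z_{i-1}=2A_i^*Z_iA_i+8\rho^2\,\Pi_i^*\,\Phi(B_i^*Z_iB_i)\,\Pi_i.$$

*Then $\operatorname{tr}Z_0\le(10J^2\rho^2)^J$, and $|\Psi(u)_e-\Psi(u')_e|\le\|u-u'\|_{Z_0}$ for all $u,u'\in\mathcal U$.*

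*Proof:* See Appendix B. ∎

### C. Reduction of the Infinite Horizon

Lemma 2 is useful only if a chain of bounded size can reach every time $t$. The next lemma provides this. At late times, a fixed number of long implicit steps of the dynamics without inertia is accurate in the energy norm.

Consider the dynamics with $\phi=s$ and no fault. Their potential and total energy are

$$W(x)=\sum_ea_e\int_{x_e^*}^{x_e}\big[s(\theta_e+y)-s(\theta_e+x_e^*)\big]\,dy,\qquad H=W(x)+\tfrac12|\dot x|_M^2 .$$

**Lemma 3.** *Let $x(\cdot)$ solve these dynamics with $H(0)\le H_0$.*

*(a) For all $t>0$, we have $H(t)\le8\chi^2H_0/(g\lambda t)$.*

*(b) Let $Q\ge2$ be an integer, let $t\ge\chi Q^2$, and put $h=t/Q^2$. Define $z_0=x(0)$ and $D(z_j-z_{j-1})=-h\nabla W(z_j)$. Let $z^\sharp$ be the mean of $z_j$ over $Q^2-Q<j\le Q^2$. Then*

$$\|x(t')-z^\sharp\|\le9\sqrt{\frac{\chi H_0}{g\log Q}}\qquad\text{for all }t'\in[t-t/Q,\ t].$$

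*Proof:* See Appendix C. ∎

The bound in (b) involves neither $n$, nor $\lambda$, nor $t$. Combining the lemmas gives the structural result.

**Theorem 1.** *Assume (5) and (6), and let $\eta>0$. There is a computable constant $C=C(\kappa,\chi,g,\eta)$ with the following property. The set $[0,\bar\tau]\times[T,\infty)$ is a union of at most $C\log(4/\lambda)$ explicit nonempty windows. For each window, each $F\in\mathcal F$ and each line $e$, there are a function $\psi:\mathcal U\to\mathbb R$ and an operator $Z\succeq0$ with $\operatorname{tr}Z\le C$ such that*

$$|\tilde\delta_e(t;u,F,\tau)-\psi(u)|\le\eta,\qquad|\psi(u)-\psi(u')|\le\|u-u'\|_Z$$

*for all $u,u'\in\mathcal U$ and all $(\tau,t)$ in the window. Computing $Z$, or one value of $\psi$, takes at most $C|\mathcal E|n^2$ elementary operations.*

*Proof:* See Appendix D. ∎

Elementary operations are arithmetic operations, comparisons, square roots, sines and cosines.

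### D. Robust Stability and Resiliency Certificate

Given $\varepsilon$, take $\Theta=\pi/2-\varepsilon/4$ and $\eta=\varepsilon/4$. For each pair $(\psi,Z)$ of Theorem 1, proceed as follows.

1. Find orthonormal eigenvectors $v_1,\dots,v_k$ of $Z$ for the eigenvalues above $\varepsilon^2/(256\kappa)$.
2. Divide $[-\sqrt\kappa,\sqrt\kappa]^k$ into the fewest equal cubes of side at most $\varepsilon/(8\sqrt{Ck})$. If $k=0$, use a single cell.
3. For each cube, use linear programming to find a point $u\in\mathcal U$ with $(\langle v_i,u\rangle)_{i\le k}$ in that cube, if there is one. Record $|\psi(u)|$.

Let $\widehat\Gamma$ be the smaller of $\Theta$ and the largest recorded value. The test *accepts* if $\widehat\Gamma<\pi/2-\varepsilon$. Our main result is the following.

**Theorem 2.** *Assume (5) and (6), and let $0<\varepsilon\le\pi/2-\gamma$.*

*(a) Accuracy. We have*

$$\big|\widehat\Gamma-\min\{\Gamma(T),\pi/2\}\big|\le\varepsilon.$$

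*The procedure also finds a scenario in which some line angle has modulus at least $\widehat\Gamma-\varepsilon$ at a time $t\ge T$.*

*(b) Cost. There is a computable $C'=C'(\kappa,\chi,\varepsilon)$ such that the procedure consists of at most*

$$C'\,|\mathcal F|\,|\mathcal E|\,\log(4/\lambda)$$

*tasks. Each task is a block of $|\mathcal E|n^2$ elementary operations, a symmetric eigendecomposition of order at most $3n$, or a linear program made of the constraints of $\mathcal U$ and at most $C'$ others.*

*(c) Soundness. If the test accepts, then $\Gamma(T)<\pi/2$ and the instance is robustly stable.*

*(d) Completeness. The test accepts whenever $\Gamma(T)<\pi/2-2\varepsilon$. If the instance is robustly stable and $\varepsilon\le(\pi/2-\gamma)/5$, this inequality holds for all sufficiently large $T$.*

*Proof:* See Appendix E. ∎

**Remark 1.** With $T=0$, the test decides the invariance property that [1] certifies, up to an angle margin $2\varepsilon$. With $T>0$, trajectories may leave $\mathcal P$ before time $T$. The time needed in (d) depends on the instance, and it enters the cost through $\chi$.

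**Remark 2.** For resiliency, take $\delta_0=\delta^*$ and $\omega_0=0$, and let $\mathcal F$ consist of all single lines. Then $C'|\mathcal E|^2\log(4/\lambda)$ tasks cover all faults and all clearing times up to $\bar\tau$. Unlike in Theorem 4 of [1], the equilibrium may be uncertain as well.

**Remark 3.** The proof leaves $\varepsilon/4$ of the tolerance unused, which absorbs rounding. Chains are Lipschitz, and the eigenvectors of any matrix close to $Z$ serve equally well. For rational data, the changes of coordinates have condition numbers at most exponential in the input length. Hence polynomially many digits suffice, and $\log(4/\lambda)$ is also polynomially bounded.

### E. The Role of the Energy Bound

Condition (5) is a real restriction. For the whole set $\Delta(\gamma)$, it requires $\gamma^2R\sum_ea_e=O(\kappa)$. To see this, take $\delta^*$ to be $\pm\gamma$ times the indicator of a cut that carries half of the total weight. The closest earlier certificates are subject to the same restriction.

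**Proposition 1.** *Let $T=0$.*

*(a) In (P1), suppose that $\delta_0\in\mathcal P$. Suppose also that, for every $\delta^*$, the initial energy is below the minimum of the potential energy on $\partial\mathcal P$. Then (5) holds with $\theta=\delta_0$ and $\kappa=\pi^2/(4g_\gamma)$.*

*(b) Suppose that all degrees are at most $\beta$, and that all $a_e$, all $d_k$ and all generator inertias lie in $[1/\beta,\beta]$. If Theorem 2 of [1] applies, one can take $\chi\le C(\beta)$ and $\kappa\le C(\beta)(1+|\omega_0|_M^2)$. If Theorem 3 or 4 of [1] applies, one can take $\kappa,\chi\le C(\beta)$.*

*Proof:* See Appendix F. ∎

Part (a) covers the energy tests of [4]–[6], although those tests need no bound on $\chi$. By part (b), when local parameters and kinetic energy are bounded, every instance that [1] certifies with a fixed angle margin is accepted by Theorem 2 at polynomial cost.

Unless P = NP, the dependence on $\kappa$ cannot be removed from Theorem 2.

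**Theorem 3.** *There is an absolute $\varepsilon_0>0$ such that computing $\Gamma(0)$ within $\varepsilon_0$ is NP-hard. This holds even for star networks of load buses with no faults (so that $\chi=1$), a single initial state, a polytope of equilibria inside $\Delta(1/5)$, and $\Gamma(0)\le1$.*

*Proof:* See Appendix G. ∎

## V. Illustrations

### A. 2-Bus System

Take two generators with equal parameters $m,d$, joined by a line of strength $a$. In (4), the line angle obeys $m\ddot y+d\dot y+(1+g_\gamma)ay=2aw$. At the natural frequency its gain is at least $\sqrt{2am}/d$, whereas (4) bounds every gain by $2/(1-g_\gamma)$. So the LMI is infeasible whenever $d<\sqrt{am}/4$, and [1] then certifies no disturbance at all. Theorem 2 applies for every $d>0$.

### B. Path of $n$ Buses

Take a path of load buses with $a_e=d_k=1$. Consider (P1) with $\delta_0=0$ and $\gamma=A/\sqrt{n-1}$, where $A>2$ is any fixed number. We may take $\kappa=A^2$ and $\chi=1$.

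The flow deviations $q_e=\sin\delta_e-\sin\delta_e^*$ satisfy

$$\dot q_e=\cos\delta_e\,(q_{e-1}-2q_e+q_{e+1}),\qquad q_0=q_n=0.$$

Hence $\max_e|q_e|$ does not increase inside $\mathcal P$. For large $n$ this gives $\Gamma(0)\le\arcsin(2\sin\gamma)$, and Theorem 2 accepts at polynomial cost with $\varepsilon=1/4$.

For $\delta_e^*\equiv\gamma$, the initial energy tends to $A^2/2$, while there is an unstable equilibrium with energy below $2$. So even the closest unstable equilibrium test fails, by a factor that grows without bound with $A$. The certificate of [1] also fails for large $n$. By (14) below it requires $\min_c|\delta^*-c\mathbf 1|_D^2=O(1)$, and here this quantity equals $\gamma^2n(n^2-1)/12$.

## VI. Conclusions and Path Forward

For lossless grids with bounded normalized disturbance energy and time scales, the worst-case line angle, capped at $\pi/2$, can be computed to any fixed accuracy at polynomial cost. This gives a sound and asymptotically complete certificate for both problems of [1]. For unrestricted energy, the approximation problem is NP-hard.

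Our constant $C'$ is an iterated exponential of fixed height in $\kappa$, $\chi$ and $1/\varepsilon$. The test also evaluates short discretized trajectories, so it is not simulation-free in the sense of [1]. A practical version would need a better rate in Lemma 3(b) and a sharper recursion in Lemma 2. Losses, voltage dynamics and time-varying injections are not covered here.

## VII. Appendix

### A. Proof of Lemma 1

The trace inequality and the square of the second inequality are additive in $Z$. So we may take $Z=zz^*$. Then

$$\operatorname{tr}\Phi(Z)=\sum_ea_ez_e^2R_e\le\|z\|^2=\operatorname{tr}Z.$$

Since $|n_e(y)-n_e(y')|\le(|y|+|y'|)\,|y-y'|$, the Cauchy–Schwarz inequality gives

$$|\langle z,N(x)-N(x')\rangle|\le\Big(\sum_ea_e(|x_e|+|x'_e|)^2\Big)^{1/2}\Big(\sum_ea_ez_e^2(x_e-x_e')^2\Big)^{1/2}.$$

The first factor is at most $\|x\|+\|x'\|$. The second equals $\|x-x'\|_{\Phi(Z)}$. ∎

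### B. Proof of Lemma 2

Let $w_i,w_i'$ be the runs from $u,u'$, and put $\xi_i=w_i-w_i'$. Applying Lemma 1 to $B_i^*Z_iB_i$ gives

$$\|\xi_i\|_{Z_i}^2\le2\|A_i\xi_{i-1}\|_{Z_i}^2+2(2\rho)^2\|\Pi_i\xi_{i-1}\|^2_{\Phi(B_i^*Z_iB_i)}=\|\xi_{i-1}\|^2_{Z_{i-1}}.$$

The last term of this nonincreasing sequence is $|\Psi(u)_e-\Psi(u')_e|^2$. Lemma 1 also gives $\operatorname{tr}Z_{i-1}\le(2+8\rho^2)J^2\operatorname{tr}Z_i$. The starting trace is $R_e\le1$, and $\rho\ge1$. ∎

### C. Proof of Lemma 3

Put $\omega=\dot x$ on all buses, $K=\frac12|\omega|_M^2$, $f=\nabla W(x)=LG(x)$ and $r=D^{-1}M\omega$. The dynamics and (6) give

$$\dot r=-\omega-D^{-1}f,\qquad\dot H=-|\omega|_D^2,\qquad|r|_D\le\chi|\omega|_D,\qquad|r|_D^2\le2\chi K.$$

In particular, $\int_0^\infty|\omega|_D^2\le H_0$. Since $gL\preceq\nabla^2W\preceq L$ and $\min W=W(x^*)=0$,

$$\tfrac g2\|x-x^*\|^2\le W,\qquad 2gW\le\|G\|^2\le2W.\tag{9}$$

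*Step 1: integrability of the force.* By (3),

$$\frac d{dt}\big(W+f^Tr\big)=r^T\nabla^2W\,\omega-|f|^2_{D^{-1}}\le2\chi|\omega|_D^2-|f|^2_{D^{-1}}.$$

Also $|f^Tr|\le\|G\|\,\|r\|\le\sqrt{8\chi WK}\le2\chi H_0$. Put $\Xi=|\omega|_D^2+|f|^2_{D^{-1}}$. Integration gives

$$\int_0^\infty|f|^2_{D^{-1}}\le7\chi H_0,\qquad\int_0^\infty\Xi\le8\chi H_0.\tag{10}$$

By (3) and (9), $W\le|f|^2_{D^{-1}}/(2g\lambda)$. Moreover $K\le\frac\chi2|\omega|_D^2$ and $g\lambda\le2$. Hence $H\le\chi\,\Xi/(g\lambda)$. Since $H$ is nonincreasing, $tH(t)\le\int_0^tH$, and (a) follows from (10).

*Step 2: small oscillation in the window.* For $t_0\le t'$, put $\xi=x(t')-x(t_0)$ and $I=\int_{t_0}^{t'}|\omega|_D^2$. The energy balance and strong convexity give

$$f(t_0)^T\xi+\tfrac g2\|\xi\|^2\le W(x(t'))-W(x(t_0))\le K(t_0)-I.$$

Since $|\xi|_D^2\le(t'-t_0)I$, we have $|f(t_0)^T\xi|\le I+\frac14(t'-t_0)|f(t_0)|^2_{D^{-1}}$. The terms in $I$ cancel, leaving

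$$\tfrac g2\|x(t')-x(t_0)\|^2\le K(t_0)+\tfrac14(t'-t_0)\,|f(t_0)|^2_{D^{-1}}.\tag{11}$$

The integral of $1/(t-t_0)$ over $0\le t_0\le t-t/Q$ equals $\log Q$. By (10), some $t_0$ in this interval satisfies

$$(t-t_0)\,\Xi(t_0)\le8\chi H_0/\log Q.$$

As $t-t_0\ge\chi$, the right side of (11) is at most $\frac12(t-t_0)\Xi(t_0)$ for $t_0\le t'\le t$. Therefore

$$\|x(t')-x(t'')\|^2\le\frac{32\chi H_0}{g\log Q}\qquad\text{for }t',t''\in[t-t/Q,\ t].\tag{12}$$

*Step 3: comparison on average.* The point $z_j$ is the unique minimizer of $W(z)+|z-z_{j-1}|_D^2/(2h)$. Convexity gives

$$W(z_j)+|z_j-z_{j-1}|_D^2/h\le W(z_{j-1}).\tag{13}$$

Let $\bar z$ equal $z_j$ on $((j-1)h,jh]$, and let $\hat z$ be the piecewise linear interpolant of the $z_j$. Then $D\dot{\hat z}=-\nabla W(\bar z)$. Summing (13) gives

$$\int_0^t|\nabla W(\bar z)|^2_{D^{-1}}\le H_0,\qquad\int_0^t|\bar z-\hat z|_D^2\le h^2H_0.$$

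The vector $y=x+r$ satisfies $D\dot y=-f$. Hence, almost everywhere,

$$\frac12\frac d{dt}|y-\hat z|_D^2=-\big(f-\nabla W(\bar z)\big)^T(x-\bar z)-\big(f-\nabla W(\bar z)\big)^T(r+\bar z-\hat z).$$

The first term on the right is at most $-g\|x-\bar z\|^2$. We also have $\frac12|y(0)-z_0|_D^2\le\chi H_0$ and $\int_0^t|r|_D^2\le\chi^2H_0$. Integrate, and apply the Cauchy–Schwarz inequality and (10) to the second term. Since $1\le\chi\le h$,

$$g\int_0^t\|x-\bar z\|^2\le\chi H_0+\big(\sqrt{7\chi}+1\big)(\chi+h)H_0\le10\chi hH_0.$$

The window $[t-t/Q,t]$ has length $Qh$, and the mean of $\bar z$ on it is $z^\sharp$. So the mean of $x$ on the window is within $\sqrt{10\chi H_0/(gQ)}$ of $z^\sharp$. Together with (12) and $\sqrt{10}+\sqrt{32}<9$, this proves (b). ∎

### D. Proof of Theorem 1

Here "bounded" means bounded by a computable function of $\kappa,\chi,g,\eta$. For each window and each $F$, we construct a chain $\Psi$ of bounded size with $\|\Psi(u)-\tilde x(t)\|\le\eta$ throughout the window, where $\tilde x=\tilde\delta-\theta$. The two inequalities then follow from (3) and Lemma 2, with $\psi=\theta_e+\Psi_e$. Forming the matrices and running the recursion costs $O(n^3+|\mathcal E|n^2)=O(|\mathcal E|n^2)$ per step.

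*Step 1: bounded time intervals.* Let $\omega$ now denote the generator frequencies. The derivative of $(x,\omega)$ is a linear function of $(\omega,G)$. By (3) and $d_k\le m_k$,

$$\|\dot x\|^2+|\dot\omega|_M^2\le4|\omega|_M^2+2|LG|^2_{D^{-1}}\le4\big(|\omega|_M^2+\|G\|^2\big).$$

By (2) and (5), $G$ is 1-Lipschitz and $\|G(0)\|\le2\sqrt\kappa$. So in every phase the vector field is 2-Lipschitz and has norm at most $4\sqrt\kappa$ at the origin. On a bounded time interval, the state and its derivative are therefore bounded.

Use the explicit Euler method with step $h\le1$. Reclose at time $h\lfloor\tau/h\rfloor$ and stop at time $h\lfloor t/h\rfloor$. By Gronwall's inequality, the error is at most a bounded multiple of $h$. Indeed, rounding $\tau$ changes the field by a bounded amount for a time at most $h$.

By (8), each Euler step is two chain steps, one for each remainder. The chain depends on $(\tau,t)$ only through its cell in the $h$-grid. With $h$ small enough, these cells provide the windows with $t\le\chi$.

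*Step 2: chains starting from the state at time $\chi$.* Restart the clock at time $\chi$, and regard $(x,\omega,x^*)$ at that moment as the input. Its norm is bounded, so its energy is at most a bounded number $H_0$. Choose $Q$ so that the bound in Lemma 3(b) is at most $\eta/4$. We obtain accuracy $\eta/2$ in three ranges of time.

(i) For $t\le\chi Q^2$, use the Euler chains of Step 1.

(ii) For $t\ge t_\infty:=64\chi^2H_0/(g^2\lambda\eta^2)$, output $x^*$. This is accurate by Lemma 3(a) and (9).

(iii) Cover the remaining times by the windows $[t_i-t_i/Q,\ t_i]$, where $t_i=\chi Q^2(1-1/Q)^{-i}$. The number of windows needed to reach $t_\infty$ is at most a bounded multiple of $\log(4/\lambda)$. In each window, it suffices to compute $z^\sharp$ within $\eta/4$.

To do so, put $h=t_i/Q^2$ and $Y=(D/h+L)^{-1}L$. This operator is self-adjoint on $\mathcal H$, with $0\preceq Y\preceq I$. In $\mathcal H$, the implicit step reads

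$$z_j=(I-Y)z_{j-1}+Y\big(z_j-G(z_j)\big).$$

The map $w\mapsto w-G(w)$ is $(1-g)$-Lipschitz, by (2) and $g\le s'\le1$. Given an approximation $\tilde z_{j-1}$ with error $\epsilon_{j-1}$, start from $w=x^*$ and repeat $\ell$ times

$$w\leftarrow(I-Y)\tilde z_{j-1}+Y\big(w-G(w)\big).$$

By (9) and (13), $\|z_j-x^*\|\le\sqrt{2H_0/g}$. So the result $\tilde z_j$ has error

$$\epsilon_j\le\epsilon_{j-1}/g+(1-g)^\ell\sqrt{2H_0/g}.$$

Since $\epsilon_0=0$ and $j\le Q^2$, a bounded $\ell$ makes every $\epsilon_j\le\eta/4$.

This computation is a chain of bounded size. Its five $\mathcal H$-components hold $x^*$, $A'x^*+N'(x^*)$, $\tilde z_{j-1}$, $w$ and a running sum. The possibly large step $h$ enters only through $Y$, whose norm is at most 1.

*Step 3: composition.* The chains of Step 2 have a common bounded Lipschitz constant $C_1$. By Step 1, we can split $[0,\bar\tau]$ into boundedly many intervals, on each of which one chain computes the state at time $\chi$ within $\eta/(2C_1)$. Composing the two chains gives accuracy $\eta$. Finally, intersect all windows with $[0,\bar\tau]\times[T,\infty)$ and discard the empty ones. ∎

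### E. Proof of Theorem 2

*(a)* Suppose that $u,u'\in\mathcal U$ project into the same cube. Since $\|Z\|\le C$ and $\|u-u'\|^2\le4\kappa$,

$$\|u-u'\|_Z^2\le C\sum_{i\le k}\langle v_i,u-u'\rangle^2+\frac{\varepsilon^2}{256\kappa}\cdot4\kappa\le\frac{\varepsilon^2}{32}.$$

So the largest recorded value $\Gamma'$ is within $\varepsilon/4$ of $\max_\psi\max_{\mathcal U}|\psi|$. By Theorem 1, it is within $\varepsilon/2$ of the worst-case angle of the clipped trajectories. By (7),

$$\big|\widehat\Gamma-\min\{\Gamma(T),\Theta\}\big|\le\varepsilon/2.$$

Replacing $\Theta$ by $\pi/2$ adds at most $\varepsilon/4$.

For the scenario, take the $u$ and $F$ that produced $\Gamma'$, and any $(\tau,t)$ in the corresponding window. Its clipped trajectory has an angle of modulus at least $\Gamma'-\varepsilon/4$ at time $t$. Now apply (7).

*(b)* The trace bound gives $k\le256\kappa C/\varepsilon^2$. Hence the number of cubes for each pair $(\psi,Z)$ is bounded in terms of $\kappa,\chi,\varepsilon$. Each cube adds $2k$ constraints. There are at most $C|\mathcal F||\mathcal E|\log(4/\lambda)$ pairs.

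*(c)* Acceptance and (a) give $\Gamma(T)<\pi/2$. After time $\chi$, every trajectory then solves the clipped dynamics with threshold $\max\{\gamma,\Gamma(T)\}$. It converges by Lemma 3(a) and (9).

*(d)* The first claim follows from (a). For the second, define $H$ using the threshold $\Theta_0=(\gamma+\pi/2)/2$. A convergent scenario satisfies

$$H(t_1)<\tfrac12(\Theta_0-\gamma)^2\cos\Theta_0$$

at some time $t_1\ge\bar\tau$. By (3), (9) and the decrease of $H$, the clipped solution from this state keeps all angles below $\Theta_0$. It is therefore the true solution.

The strict inequality at $t_1$ persists for nearby $(u,\tau)$. The set of scenarios is compact, so for all large $T$ we have $\Gamma(T)\le\Theta_0<\pi/2-2\varepsilon$. ∎

### F. Proof of Proposition 1

*(a)* Normalize $R=1$. By the sector bound of [1], the potential energy on $\mathcal P$ lies between $\frac{g_\gamma}2\|\delta-\delta^*\|^2$ and $\frac12\|\delta-\delta^*\|^2$. Choose a line with $R_e=1$. One of the two rays $\delta^*\pm tb_e$ meets $\partial\mathcal P$ at some $t\le\pi/2$. So the boundary minimum is at most $\pi^2/8$, and therefore

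$$g_\gamma\|\delta_0-\delta^*\|^2+|\omega_0|_M^2\le\pi^2/4.$$

*(b)* We work in the original units, and $C$ denotes constants depending only on $\beta$. We have $R\le\beta$, $\Lambda\le\beta^3$ and $m_k/d_k\le\beta^2$. Put $c=(1+g_\gamma)/2\in[\frac12,1]$, and recall that $1-g_\gamma\ge1-2/\pi$.

We first show that $V_{\min}\le C$. Take a line $e$ from $k$ to $j$. Starting from rest, let

$$m_k\ddot x_k+d_k\dot x_k=q=-(m_j\ddot x_j+d_j\dot x_j),$$

and keep all other components of $x$ at zero. This solves the system in (4) with $w=(q/a_e)\mathbf 1_e+cEx$. For a suitable constant $q=q(\beta)$, we have $x_e(1)\ge\pi$ and $\int_0^1|w|^2\le C$. So $\delta^*+x$ reaches $\partial\mathcal P$ by time 1. The first point of contact belongs to the set that defines $V_{\min}$, and (4) gives $V\le C$ there.

Suppose now that Theorem 2 of [1] applies. Solve the system in (4) with $w=0$ from $(\delta_0-\delta^*,\omega_0)$. Since $V<V_{\min}$ initially, (4) gives $\int_0^\infty\|x\|^2\le C$. The solution tends exponentially to a constant vector, which we subtract. Multiplying the equation by $x^T$ and integrating gives

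$$c\int_0^\infty\|x\|^2=\tfrac12|x(0)|_D^2+x(0)^TM\dot x(0)+\int_0^\infty|\dot x|_M^2\ \ge\ \tfrac14|x(0)|_D^2-\beta^2|\omega_0|_M^2.$$

Hence

$$\min_{c'\in\mathbb R}|\delta_0-\delta^*-c'\mathbf 1|_D^2\le C\big(1+|\omega_0|_M^2\big).\tag{14}$$

Since $L\preceq2\Lambda D$, this gives (5) with $\theta=\delta_0$.

Finally, suppose that Theorem 3 or 4 of [1] applies. Then (5) holds with $\theta=\delta^*$ and $\kappa=\beta^2$. Apply the inputs $w=0$ and $v=1$ on the tripped line $e$. Then $x_e\to a_eR_e/c\ge\beta^{-3}$, because $R_e$ is at least the reciprocal of the weighted degree of an endpoint. Since $V$ stays nonnegative, $1/\mu\ge\frac14(1-g_\gamma)^2\beta^{-6}$. Thus $\bar\tau<\mu V_{\min}\le C$. ∎

### G. Proof of Theorem 3

Håstad [18] proved that approximating the maximum cut within any constant factor better than $16/17$ is NP-hard. The largest fraction $\varrho$ of edges in a cut is at least $1/2$. So estimating $\varrho$ within $1/100$ is NP-hard.

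Given a graph with $N$ edges, put $\alpha=1/10$ and let $\eta>0$ be a small absolute constant. Build a star whose center $o$ has damping 1. Attach a bus $z$ with damping 1 by a line of strength $\eta$. For each edge $\{k,l\}$ of the graph, attach two leaves with damping $1/(2N\eta^2)$ by lines of strength $1/(2N)$.

Initially $\delta_z=1$, $\delta_o=\alpha$, and all leaf angles are zero. The equilibria are indexed by vectors $v$ with one entry in $[-1,1]$ for each vertex of the graph. They have $\delta_o^*=\delta_z^*=0$, and the two leaves of $\{k,l\}$ have equilibrium angles $-\alpha\pm\alpha(v_k-v_l)/2$. These equilibria form a polytope in $\Delta(1/5)$. The injection at $o$ is $\sin\zeta$, where $\zeta\in(0,\alpha]$ is defined by

$$\sin\zeta=\frac{\sin\alpha}N\sum_{\{k,l\}}\cos\frac{\alpha(v_k-v_l)}2 .$$

All $O(\cdot)$ terms below have absolute constants.

Each leaf moves at speed at most $2\eta^2$. On $[0,8/\eta]$ the leaf angles are therefore $O(\eta)$, and

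$$\dot\delta_o=\sin\zeta-\sin\delta_o+O(\eta),\qquad\dot\delta_z=-\eta\sin(\delta_z-\delta_o).$$

It follows that $\zeta-O(\eta)\le\delta_o\le\zeta+(\alpha-\zeta)e^{-t/2}+O(\eta)$ and $\max\{0,1-\eta t\}\le\delta_z\le1$. So the largest line angle on this interval is $1-\zeta+O(\sqrt\eta)$. The lower bound comes from the line $\{z,o\}$ at time $t=\eta^{-1/2}$.

While $\delta_z\ge3\alpha$, it decreases at rate at least $\eta\sin\alpha$. Since $8\sin\alpha>1-3\alpha$, all components of $\delta-\delta^*$ lie in $[-\alpha,3\alpha]$ at time $8/\eta$. Inside $\mathcal P$, this vector obeys a consensus equation with nonnegative weights, so it stays in that range. All later line angles are thus at most $6\alpha$, which is below the earlier peak.

The sum defining $\sin\zeta$ is concave in $v$, so it is minimized at a vertex of the cube. Therefore

$$\Gamma(0)=1-\arcsin\!\big(\sin\alpha\,[1-(1-\cos\alpha)\varrho]\big)+O(\sqrt\eta).$$

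The main term increases with $\varrho$ at rate at least $\sin\alpha\,(1-\cos\alpha)$. For small enough absolute $\eta$ and $\varepsilon_0$, an estimate of $\Gamma(0)$ within $\varepsilon_0$ determines $\varrho$ within $1/100$. ∎
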